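# Group Distributionally Robust Optimization with Informative Sample Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

In group distributionally robust optimization (GDRO) with flexible sample queries, the sample budget varies across rounds, but each budget is fixed before that round's samples are drawn. We ask what can be learned when the budget is *informative*: it may depend on the requested groups and on the samples themselves, as it does under a deadline. The learner submits an ordered list of the $m$ groups. The environment looks $b$ samples ahead when deciding where to cut the list, and serves the first $k$ requests with probability at least $S_k$. For every $b$, every profile $S$ and every horizon $T$, we determine the minimax error up to logarithmic factors. An anytime algorithm attains it without knowing $S$, and a fixed-horizon variant needs neither $S$ nor $b$. The rate has a $T^{-1/3}$ regime, and one sample of lookahead can cost a factor of nearly $\sqrt m$. We also show that the existing harmonic-mean rate is minimax, up to $\sqrt{\log m}$, for environments that see all the samples but not the current requests.

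## 1 Introduction

A model that serves several populations is often judged by the population it serves worst. Given distributions $\mathcal P_1,\dots,\mathcal P_m$, GDRO (Sagawa et al., 2020) seeks to solve

$$F^*=\min_{\mathbf w\in\mathcal W}\Big\{F(\mathbf w)=\max_{i\in[m]}R_i(\mathbf w)\Big\},\qquad R_i(\mathbf w)=\mathbb E_{\mathbf z\sim\mathcal P_i}[\ell(\mathbf w;\mathbf z)].\tag{1}$$

For convex risks, $O(m\log(m)/\varepsilon^2)$ samples give error $\varepsilon$ (Nemirovski et al., 2009; Haghtalab et al., 2022; Zhang et al., 2023), and $\Omega(m/\varepsilon^2)$ are needed (Soma et al., 2022). Bai et al. (2025) introduced *flexible sample queries* (FSQ), in which the environment lets the learner sample $r_t$ groups in round $t$. With the problem constants fixed, the leading term of their error bound is

$$O\Bigg(\frac1T\sqrt{\sum_{t=1}^T\frac{m}{r_t}\log m}\Bigg).\tag{2}$$

Their protocol fixes $r_t$ before the learner randomizes and before the samples are drawn. In their motivating applications, however, the scarce resource is bandwidth or expert time. A difficult medical image takes longer to annotate, so it is more likely to be unfinished when the shift ends. The budget then depends on the data, and the delivered samples are biased. This raises a question:

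> *How much are additional samples worth when their number depends on their content?*

We let the learner submit an ordered list of groups, of which the environment serves a nonempty prefix. The environment may inspect $b$ samples beyond those already delivered, so a deadline has $b=1$. Two simple strategies fall short:

1. Using only the first sample avoids bias, but has worst-case error of order $\sqrt{m/T}$ however large the budgets are.
2. Replacing withheld losses by their maximum is conservative, but the environment can concentrate the replacements on the groups that matter most.

Our algorithm, Audit-GDRO, keeps the usual two-player structure and changes how risks are estimated. It handles groups of small weight first, many per round, and groups of large weight last, few per round. It also learns how much to trust each position in the list. Our contributions are as follows.

1. We prove upper and lower bounds that match up to logarithmic factors, for every lookahead and service profile (Theorems 3.4 and 4.1). The rate is the explicit formula (3).
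2. The upper bound is time-uniform and needs no knowledge of the profile. We also give a bound for arbitrary budget sequences, and we adapt to unknown lookahead (Corollary 3.5).
3. We identify the reach of the rate (2). No algorithm retains it against one sample of lookahead (Section 5). It is attainable, and nearly minimax, when the budget sees the data but not the requests (Theorem 4.2).

**Related Work.** The closest work is Bai et al. (2025), whose assumptions and $w$-player we adopt. Seldin et al. (2014) study prediction with varying numbers of observations, and Haghtalab et al. (2025) trade samples against rounds. In all three, delivery does not depend on the fresh observations.

Glynn and Heidelberger (1990) analyze deadline bias for a single distribution. Williamson et al. (2003) correct for informative cluster sizes by inverse-size weighting, which we use in Theorem 4.2. Worst-case imputation goes back to Manski (1989). Ma et al. (2024) give minimax rates for mean estimation with data missing not at random, and their rejection-sampling view of such data is a building block of our lower bound. For bandits, Mahrooghi et al. (2024) treat missing outcomes under identifiability assumptions, and Altschuler et al. (2019) treat contamination. In our problem the groups compete for a shared list, and the learner controls each group's exposure to censoring by where it places that group. We know of no earlier minimax analysis of this problem.

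## 2 Preliminaries and Request Protocol

Throughout, $m\ge2$.

**Assumption 2.1.** The set $\mathcal W$ is compact and convex. A regularizer $\nu_w$ is 1-strongly convex for a norm $\|\cdot\|_w$, and $\max_{\mathcal W}\nu_w-\min_{\mathcal W}\nu_w\le D^2$. Moreover, $\|\nabla\ell\|_{w,*}\le G$, $0\le\ell\le1$, and each $R_i$ is convex.

For $\mathbf q$ in the simplex $\Delta_m$, write $\phi(\mathbf w,\mathbf q)=\sum_iq_iR_i(\mathbf w)$. The duality gap is

$$\epsilon_\phi(\bar{\mathbf w},\bar{\mathbf q})=F(\bar{\mathbf w})-\min_{\mathbf w\in\mathcal W}\phi(\mathbf w,\bar{\mathbf q})\ \ge\ F(\bar{\mathbf w})-F^*.$$

Our main upper bound controls this gap. Our lower bounds hold already for the excess risk $F(\bar{\mathbf w})-F^*$.

**Definition 2.2 (Request protocol).** In round $t$ the learner submits a permutation $\pi_t$ of $[m]$. Fresh independent samples $\mathbf z_{t,k}\sim\mathcal P_{\pi_t(k)}$ are drawn, together with an independent seed for the environment. The environment selects $r_t\in[m]$, and the learner receives $\mathbf z_{t,1},\dots,\mathbf z_{t,r_t}$. We write $\mathcal F_t$ for everything that precedes these draws, including $\pi_t$.

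**Definition 2.3 (Lookahead and service profile).** The environment has *lookahead* $b\in[m]$ if each event $\{r_t\ge k\}$ is determined by $\mathcal F_t$, the seed, and the samples in positions less than $k+b$. It has *service profile* $1=S_1\ge\dots\ge S_m\ge0$ if $\Pr(r_t\ge k\mid\mathcal F_t)\ge S_k$ for all $t$ and $k$.

For example, suppose each sample has a nonnegative processing cost. Serving the longest prefix that fits the round's capacity, but at least one request, has lookahead 1. With $b=m$ the environment sees everything. The profile is only a lower bound on service, so the environment may treat different lists differently and may change its behavior over time.

Call position $k$ *served* if $r_t\ge k$, *exposed* if $r_t\ge k-b$, and *lost* if it is exposed but not served. Whether position $k$ is exposed depends only on samples in earlier positions. Selection bias can therefore enter only through lost positions.

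**The rate.** Define

$$\Gamma_T=\max_{s\in[m]}\ \min_{\rho\in[m]:\,S_\rho>0}\left\{\sqrt{\frac{s}{\min\{s,\rho\}\,S_\rho\,T}}+\frac{\ln(1/S_\rho)}{\min\{s,\lceil\rho/b\rceil\}}\right\}.\tag{3}$$

Then $T^{-1/2}\le\Gamma_T\le\sqrt{m/T}$.

**Remark:** To read (3), suppose the environment interferes with $s$ suspect groups, and the learner spreads them over the first $\rho$ positions. The first term is the sampling error of each suspect. In the second term, $\ln(1/S_\rho)$ is the total cutting hazard allowed on those positions. It must be shared among the windows of length $b$ that contain a suspect.

## 3 Audit-GDRO for GDRO with Informative Budgets

The algorithm runs in phases. A phase with accuracy $\varepsilon\in(0,1]$ and failure probability $\delta\in(0,1)$ uses the parameters

$$J=\lfloor\log_2(m+1)\rfloor,\qquad I=1+\lfloor\log_2b\rfloor,\qquad\Lambda=\ln\frac{4m}\delta,$$

$$\lambda=\frac\varepsilon J,\qquad B=\Big\lceil\frac{I\Lambda}{\varepsilon^2}\Big\rceil,\qquad n=1+\Big\lfloor\frac{D^2G^2}I\Big\rfloor.$$

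It consists of $B$ blocks. Each block trains a model for $n$ rounds and then *audits* it, meaning that it estimates all $m$ risks.

### 3.1 Audits for the $q$-player

A *scale* is a power of two $s\ge1$ with $2s-1\le m$. A *spacing* for $s$ is a power of two $g$ with $1\le g\le b$ and $(s-1)g<m$. There are $J$ scales, each with at most $I$ spacings.

The *mode* $(s,g)$ has $s$ *slots*, at positions $k_l=1+(l-1)g$ for $l\in[s]$. Spacing the slots apart limits how many of them one cut can affect. Each slot of each mode has its own *trust* $\omega$, set to 1 at the start of the phase. Each scale cycles through its spacings. The trusts and the cycles carry over from one audit to the next.

> **Algorithm 1: Audit$(\mathbf v,\mathbf q)$**
>
> Set $d_i=1$ and $y_i=0$ for all $i$. Call group $i$ *open* while $d_i>0$. While some group is open:
>
> 1. Let $s$ be the largest scale such that at least $2s-1$ groups are open. Let $g$ be the next spacing in the cycle of $s$.
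> 2. Put the $s$ open groups with the smallest $q_i$ in the slots of $(s,g)$. Fill the other positions arbitrarily and submit the list.
> 3. For each exposed slot, with group $i$ and trust $\omega$, set $a=\min\{d_i,\omega\}$ and $d_i\leftarrow d_i-a$.
>    - If it is served with sample $\mathbf z$, set $y_i\leftarrow y_i+a\,\ell(\mathbf v;\mathbf z)$ and $\omega\leftarrow\min\{1,(1+\lambda)\omega\}$.
>    - If it is lost, set $y_i\leftarrow y_i+a$ and $\omega\leftarrow\omega/2$.
>
> Return $\mathbf y\in[0,1]^m$.

The first slot is always served and keeps trust 1. Every round therefore closes a group, and an audit lasts at most $m$ rounds. The trust update is borrowed from the increase–decrease rules of congestion control (Chiu and Jain, 1989).

The next two lemmas concern the $B$ audits of a phase, with adaptively chosen inputs $(\mathbf v_j,\mathbf q_j)$ and outputs $\mathbf y_j$, in an environment with lookahead $b$.

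**Lemma 3.1 (Accuracy).** There are vectors $\hat{\mathbf y}_j\in[0,1]^m$, determined by the end of audit $j$, such that $\hat{\mathbf y}_j\le\mathbf y_j$,

$$\mathbb E[\hat y_{j,i}\mid\text{history before audit }j]=R_i(\mathbf v_j),\qquad\text{and}\qquad\sum_{j=1}^B\langle\mathbf q_j,\mathbf y_j-\hat{\mathbf y}_j\rangle\le19\varepsilon B.$$

**Lemma 3.2 (Duration).**

(a) At every moment of the phase and for every $\rho\in[m]$, the audits have used at most $17IJBm/\rho+3IJC/\varepsilon$ rounds. Here $C$ counts the rounds of the phase so far with budget below $\rho$.

(b) Under service profile $S$, the following holds with probability at least $1-\delta/4$. For every $t$ with $32J\Gamma_t\le\varepsilon$, the audits of the phase use at most $113\,IJB\,t\,\Gamma_t^2$ rounds.

### 3.2 FTRL for the $w$-player

In a training round with weights $\mathbf q$, the learner draws $i\sim\mathbf q$ and puts it first in the list. This sample is always delivered, so its gradient is unbiased for $\nabla_{\mathbf w}\phi(\cdot,\mathbf q)$. Index the training rounds of a phase by $k$, with weights $\mathbf q^{(k)}$ and stochastic gradients $\mathbf g_k$ taken at the follow-the-regularized-leader (FTRL) iterates

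$$\mathbf w_k=\operatorname*{argmin}_{\mathbf w\in\mathcal W}\Big\{\frac{\sqrt2\,D}{G\sqrt{5k}}\sum_{k'<k}\langle\mathbf g_{k'},\mathbf w\rangle+\nu_w(\mathbf w)\Big\}.$$

**Lemma 3.3 (Bai et al., 2025, Lemma 3.3).** Under Assumption 2.1, for adaptively chosen weights and fixed $N$, with probability at least $1-\delta$,

$$\sum_{k=1}^N\phi(\mathbf w_k,\mathbf q^{(k)})-\min_{\mathbf w\in\mathcal W}\sum_{k=1}^N\phi(\mathbf w,\mathbf q^{(k)})\le DG\sqrt N\Big(2\sqrt{10}+8\sqrt{\ln(1/\delta)}\Big).$$

### 3.3 The scheduler and Audit-GDRO

> **Algorithm 2: One phase**
>
> For $j=1,\dots,B$:
>
> 1. Set $q_{j,i}\propto\exp\big(\sqrt{8\ln(m)/B}\,\sum_{j'<j}y_{j',i}\big)$.
> 2. Continue FTRL for $n$ training rounds with weights $\mathbf q_j$. Let $\mathbf v_j$ be the average of these $n$ iterates.
> 3. Set $\mathbf y_j=\text{Audit}(\mathbf v_j,\mathbf q_j)$.
>
> Return $\bar{\mathbf w}=\frac1B\sum_j\mathbf v_j$, $\bar{\mathbf q}=\frac1B\sum_j\mathbf q_j$ and $\hat v=\max_i\frac1B\sum_jy_{j,i}$.

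Audit-GDRO runs phases $p=1,2,\dots$ with accuracy $\varepsilon_p=2^{-p}$ and failure probability $\delta/(2p^2)$. Its output $(\bar{\mathbf w}_t,\bar{\mathbf q}_t)$ after round $t$ is that of the last finished phase, or an arbitrary pair if no phase has finished.

**Theorem 3.4.** Suppose Assumption 2.1 holds and the environment has lookahead $b$ and service profile $S$. Let $L_t=\ln(m\ln(3t)/\delta)$. With probability at least $1-\delta$, simultaneously for all $t$,

$$\epsilon_\phi(\bar{\mathbf w}_t,\bar{\mathbf q}_t)=O\Big(DG\sqrt{L_t/t}+L_t\ln(2b)\,\Gamma_t\Big).\tag{4}$$

Without any service profile, (4) holds with $\Gamma_t$ replaced by

$$\min_{\rho\in[m]}\Big\{\sqrt{\frac m{\rho t}}+\frac{C_\rho(t)}t\Big\},\qquad C_\rho(t)=|\{t'\le t:r_{t'}<\rho\}|.\tag{5}$$

The implied constants are universal.

**Remark:** The accuracy of a finished phase does not depend on the profile. Poor service can only delay its completion.

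We write $\widetilde O$ and $\widetilde\Theta$ to hide factors polynomial in $L_T$.

**Corollary 3.5.** Given $T$ and $\delta$, a learner that knows neither $b$ nor $S$ can achieve $F(\hat{\mathbf w})-F^*=\widetilde O(DG/\sqrt T+\Gamma_T)$ in $T$ rounds, with probability at least $1-\delta$.

## 4 Lower Bounds

**Theorem 4.1.** Let $DG\ge1$. There are a domain and a loss satisfying Assumption 2.1 with the following property. For every $S$, $b$ and $T$, and every learner, which may know them, there are distributions and an environment with lookahead $b$ and service profile $S$ such that, with probability at least $1/4$, the output after $T$ rounds satisfies

$$F(\hat{\mathbf w})-F^*\ge c\,\min\Big\{1,\ \frac{DG}{\sqrt T}+\frac{\Gamma_T}{\sqrt{\ln(em)}}\Big\}.$$

Here $c>0$ is universal.

**Remark:** Theorems 3.4 and 4.1 show that the minimax error is $\widetilde\Theta(\min\{1,DG/\sqrt T+\Gamma_T\})$.

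We next separate seeing the data from seeing the requests. Index the fresh samples by group. Call the environment *request-blind* if it chooses $r_t$ from the earlier rounds, its seed and all $m$ fresh samples, without access to the learner's round-$t$ randomization. It may announce $r_t$ before the learner chooses, as in FSQ. Its service profile is understood conditionally on the earlier rounds. With $S_{m+1}=0$, put

$$h=\sum_{k=1}^m\frac{S_k-S_{k+1}}k.$$

Thus $1/h$ is the harmonic mean of the budget law with tail $S$.

**Theorem 4.2.** Let $DG\ge1$ and $T\ge m\ln(em)/h$. Over request-blind environments with a known service profile $S$, the minimax expected excess risk is

$$\Omega\Big(\min\Big\{1,\frac{DG}{\sqrt T}+\sqrt{\frac{mh}T}\Big\}\Big)\qquad\text{and}\qquad O\Big(\frac{DG}{\sqrt T}+\sqrt{\frac{mh\ln m}T}\Big).$$

**Remark:** For independent budgets with tail $S$, the expression (2) behaves like $\sqrt{mh\ln(m)/T}$. Its dependence on the harmonic mean is therefore necessary once the budget may be correlated with the data.

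## 5 Examples

Table 1 evaluates (3) when $S$ is the tail of a given budget law. The calculations are in Appendix B.8.

**Table 1:** The rate (2), without logarithms, and $\Gamma_T$, up to constants.

| Budget law | Rate (2) | $\Gamma_T$ |
|---|---|---|
| Constant $r$ | $\sqrt{m/(rT)}$ | $\sqrt{m/(rT)}$ |
| Uniform on $[m]$ | $T^{-1/2}$ | $\min\{T^{-1/2}+b/m,\ T^{-1/3},\ \sqrt{m/T}\}$ |
| $1$ with probability $f\le\frac12$, otherwise $m$ | $\sqrt{(1+fm)/T}$ | $T^{-1/2}+\min\{(f/T)^{1/3}+fb/m,\ \sqrt{m/T}\}$ |

The uniform law is essentially the one in most dynamic-resource experiments of Bai et al. (2025). With full lookahead its rate is $T^{-1/3}$ for $T\le m^3$. With $b=1$ the rate is $T^{-1/2}$ until $T=m^2$, stays at $1/m$ until $T=m^3$, and is $\sqrt{m/T}$ afterwards. This last rate exceeds (2) by nearly $\sqrt m$.

For every profile, $\Gamma_T=\sqrt{m/(r_{\min}T)}$ for all large $T$, where $r_{\min}=\max\{k:S_k=1\}$. Samples beyond the guaranteed budget can help greatly at moderate accuracy, but they have no worst-case value in the limit.

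## 6 Conclusion and future work

We determined, up to logarithmic factors, the minimax error of GDRO when the environment may inspect samples before cutting off the learner's requests. It remains to close the logarithmic gaps, and to treat environments that serve arbitrary subsets of the list.

## References

- J. Altschuler, V.-E. Brunel, and A. Malek. Best arm identification for contaminated bandits. *JMLR*, 2019.
- H. Bai, D. Yu, S. Li, H. Luo, and L. Zhang. Group distributionally robust optimization with flexible sample queries. arXiv:2505.15212, 2025. Numbering follows the NeurIPS 2026 version.
- S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 2012.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- D.-M. Chiu and R. Jain. Analysis of the increase and decrease algorithms for congestion avoidance in computer networks. *Computer Networks and ISDN Systems*, 1989.
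- P. W. Glynn and P. Heidelberger. Bias properties of budget constrained simulations. *Operations Research*, 1990.
- N. Haghtalab, M. I. Jordan, and E. Zhao. On-demand sampling: Learning optimally from multiple distributions. *NeurIPS*, 2022.
- N. Haghtalab, O. Montasser, and M. Qiao. Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507, 2025.
- O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 1990.
- T. Ma, K. A. Verchand, T. B. Berrett, T. Wang, and R. J. Samworth. Estimation beyond missing (completely) at random. arXiv:2410.10704, 2024.
- I. Mahrooghi, M. Moradi, S. Akbari, and N. Kiyavash. Multi-armed bandits with missing outcome. arXiv:2411.05661, 2024.
- C. F. Manski. Anatomy of the selection problem. *Journal of Human Resources*, 1989.
- A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.
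- S. Sagawa, P. W. Koh, T. B. Hashimoto, and P. Liang. Distributionally robust neural networks for group shifts. *ICLR*, 2020.
- Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.
- T. Soma, K. Gatmiry, S. Gupta, and S. Jegelka. Near-optimal algorithms for group distributionally robust optimization and beyond. arXiv:2212.13669, 2022.
- J. M. Williamson, S. Datta, and G. A. Satten. Marginal analyses of clustered data when cluster size is informative. *Biometrics*, 2003.
- L. Zhang, P. Zhao, Z.-H. Zhuang, T. Yang, and Z.-H. Zhou. Stochastic approximation approaches to group distributionally robust optimization. *NeurIPS*, 2023.

## Appendix A: Limitations

As in FSQ, at least one request is served in every round. Theorem 4.1 is a worst case over all environments in Definition 2.3. A learner that knows more about the cutting mechanism, such as a cost model with observable processing times, may do better. We have not optimized constants or run experiments.

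## Appendix B: Analysis

### B.1 Supporting Lemmas

**Lemma B.1 (Standard facts).**

1. (Hoeffding–Azuma.) If $X_1,\dots,X_B\in[0,1]$ are adapted, each one-sided deviation of $\sum_jX_j$ from the sum of the conditional means exceeds $x$ with probability at most $e^{-2x^2/B}$.
2. (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2.) On any $B$ vectors in $[0,1]^m$, exponential weights with step size $\sqrt{8\ln(m)/B}$ has regret at most $\sqrt{B\ln(m)/2}$.
3. (Bubeck and Cesa-Bianchi, 2012, proof of Theorem 3.1.) On nonnegative losses $\mathbf x_j$, exponential weights with step size $\eta$ has regret at most $\frac{\ln m}\eta+\frac\eta2\sum_{j,i}q_{j,i}x_{j,i}^2$.
4. (Ville.) A nonnegative supermartingale starting at 1 ever exceeds $1/\delta$ with probability at most $\delta$.
5. (Pinsker.) If $\mathrm{KL}(\mathbb P\|\mathbb P')\le1/4$, every statistic $\psi\in[0,1]$ satisfies $\mathbb E\psi+\mathbb E'(1-\psi)\ge1-\sqrt{1/8}>0.64$.

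Fix a slot and a moment of the phase. Let $n^+$ and $n^-$ count the times the slot has been served and lost. Let $W^+$ and $W^-$ be the sums of its trust, taken before updating, over those times.

**Lemma B.2.** Every slot satisfies

$$W^-\le2+2\lambda W^+,\qquad W^+\ge\tfrac12\big(n^+-n^-/\lambda\big).$$

For each scale $s$, the sum of $W^++W^-$ over all slots of all its modes is at most $8sB$.

*Proof.* A service raises the trust by at most $\lambda\omega$, and a loss lowers it by $\omega/2$. The trust stays positive, so $1+\lambda W^+-W^-/2\ge0$.

Call a service *uncapped* if $(1+\lambda)\omega\le1$, and suppose there have been $x$ of them. Each multiplies the trust by $1+\lambda\ge2^\lambda$, and the other services do not decrease it. Hence $1\ge2^{\lambda x-n^-}$, which gives $x\le n^-/\lambda$. Each of the other $n^+-x$ services occurs at trust above $1/2$. This proves the second inequality.

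In one audit, the slots of scale $s$ hold only groups that were open when that scale was first used. There are at most $4s-2$ such groups. For each of them, every exposure except the one that closes it has $a=\omega$. The trusts at its exposures therefore sum to at most 2. Summing over groups and audits proves the last claim. ∎

### B.2 Proof of Lemma 3.1

Define $\hat{\mathbf y}_j$ like $\mathbf y_j$, but use the true loss of the withheld sample in each lost slot. Then $0\le\hat y_{j,i}\le y_{j,i}\le1$.

Within each round, reveal the seed first and then the samples in list order. Give weight $a=0$ to every position that is not an exposed slot. A slot's trust and its group's value $d_i$ are known at the start of the round. Exposure of position $k$ is determined before $\mathbf z_{t,k}$ is revealed. Thus every weight is determined before the sample it multiplies.

The weights of group $i$ sum to exactly 1 over the audit. Consequently,

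$$\hat y_{j,i}-R_i(\mathbf v_j)=\sum a\,\big(\ell(\mathbf v_j;\mathbf z)-R_i(\mathbf v_j)\big),$$

where the sum runs over the samples of group $i$. This is a sum of boundedly many martingale differences, so it has conditional mean zero.

A group placed in a slot at scale $s$ is among the $s$ lightest of at least $2s-1$ groups. At least $s$ groups, itself included, are at least as heavy, so $q_{j,i}\le1/s$. Scale $s$ has at most $Is$ slots, and $a\le\omega$. Lemma B.2 gives

$$\sum_j\langle\mathbf q_j,\mathbf y_j-\hat{\mathbf y}_j\rangle\le\sum_s\frac{2Is+16\lambda sB}s=2IJ+16\varepsilon B.$$

Finally, $2IJ\le3I\Lambda\le3\varepsilon B$. ∎

### B.3 Proof of Lemma 3.2

**Step 1: choosing a mode.** Fix a scale $s$ and $\rho\in[m]$. Put

$$u=\min\{s,\rho\},\qquad\beta=\min\Big\{1,\frac8{\min\{s,\lceil\rho/b\rceil\}}\Big\}.$$

Let $g$ be the largest power of two not exceeding $\min\{b,\rho/u\}$. It is a spacing for $s$, because either $g=1$, or $u=s$ and $sg\le\rho$. The first $u$ slots of $(s,g)$ lie at positions at most $\rho$.

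An integer belongs to at most $\min\{u,\lceil b/g\rceil\}$ of the windows $(k_l-b,k_l]$ with $l\le u$. This number is at most $\beta u$. Indeed, $\beta=1$ if $\rho\le b$, while for $\rho>b$,

$$\frac{\lceil b/g\rceil}u\le\frac{2b}{gu}\le4\max\Big\{\frac1u,\frac b\rho\Big\}=4\max\Big\{\frac1s,\frac b\rho\Big\}\le\frac8{\min\{s,\lceil\rho/b\rceil\}}.$$

**Step 2: a deterministic inequality.** Suppose this mode has been used in $\tau$ rounds. Let $N_k$ count those with budget at least $k$, so that $N_k=\tau$ for $k\le1$. Write $N=N_\rho$. We claim that for every $\sigma\in(0,1]$,

$$N-\frac{2\beta}\lambda\Big(N\ln\frac1\sigma+\sigma\tau-N\Big)\le\frac{16sB}u.\tag{6}$$

This is clear if $N=0$. Otherwise, for $l\le u$, set

$$x_l=\ln\frac{N_{k_l-b}}{N_{k_l}}=\sum_{k_l-b<k\le k_l}\ln\frac{N_{k-1}}{N_k}.$$

Step 1 gives $\sum_{l\le u}x_l\le\beta u\ln(\tau/N)$. Slot $l$ has $n^+=N_{k_l}\ge N$ and $n^-=(e^{x_l}-1)N_{k_l}$. By Lemma B.2,

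$$2W_l^+\ge N\max\Big\{0,\,1-\frac{e^{x_l}-1}\lambda\Big\}\ge N\Big(1-\frac{2x_l}\lambda\Big).$$

The last step is trivial if $x_l\ge\lambda/2$, and otherwise follows from $e^x-1\le2x$ on $[0,1/2]$. Summing over $l$ and using $\sum_lW_l^+\le8sB$ yields

$$N-\frac{2\beta}\lambda N\ln\frac\tau N\le\frac{16sB}u.$$

Now $\ln(\sigma\tau/N)\le\sigma\tau/N-1$ proves (6).

The spacings are used cyclically, so scale $s$ has been used in at most $I(\tau+1)$ rounds.

**Step 3: part (a).** Take $\sigma=1$ in (6). Since $\beta\le1$ and $s/u\le m/\rho$,

$$\tau\le16Bm/\rho+3(\tau-N)/\lambda.$$

The numbers $\tau-N$ sum to at most $C$ over the scales. Summing $I(\tau+1)$ proves (a).

**Step 4: part (b).** For each scale $s$, let $\rho_s$ minimize $s/(\min\{s,\rho\}S_\rho)$ subject to

$$\frac{\ln(1/S_\rho)}{\min\{s,\lceil\rho/b\rceil\}}\le\frac\lambda{32}.$$

The value $\rho=1$ is feasible. Let $H$ be the largest of these minima. By (3), $H\le t\Gamma_t^2$ whenever $32J\Gamma_t\le\varepsilon$.

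Apply Steps 1 and 2 with $\rho=\rho_s$ and $\sigma=S_{\rho_s}$. Then $\beta\ln(1/\sigma)\le\lambda/4$ and $1\le1/\sigma\le H$. Call a round *marked* if it uses the mode so chosen for its scale. For a marked round of scale $s$ with budget $r$, define

$$U=\kappa\Big(1-\frac{\mathbb I[r\ge\rho_s]}\sigma\Big),\qquad\kappa=\frac12+\frac{2\beta}\lambda\le\frac3\lambda.$$

Inequality (6) implies $N/2+(2\beta/\lambda)(N-\sigma\tau)\le16sB/u$. Dividing by $\sigma$ and summing over scales gives

$$\sum_{\text{marked}}\Big(\frac12-U\Big)\le16JBH.\tag{7}$$

Condition on the history and the list in a marked round. If $\Pr(r\ge\rho_s)=\sigma$, then $U$ has mean zero and variance $\kappa^2(1-\sigma)/\sigma\le3H/\lambda$, because

$$\kappa(1-\sigma)\le\frac12+\frac{2\beta}\lambda\ln\frac1\sigma\le1.$$

Let $\gamma=\lambda/(12H)$. Since $\gamma U\le1$ and $e^x\le1+x+x^2$ for $x\le1$, we get $\mathbb Ee^{\gamma U}\le e^{\gamma/4}$. A larger value of $\Pr(r\ge\rho_s)$ only decreases this expectation. By Ville's inequality, with probability at least $1-\delta/4$,

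$$\sum_{\text{marked}}\Big(U-\frac14\Big)\le\frac\Lambda\gamma=\frac{12JH\Lambda}\varepsilon\le12JBH.$$

Adding (7) shows that at most $112JBH$ rounds are marked. The audits thus use at most $I(112JBH+J)\le113IJBH$ rounds. ∎

### B.4 Proof of Theorem 3.4

**Accuracy of a phase.** By Lemma 3.1 and Hoeffding–Azuma, each of the following fails with probability at most $\delta/4$:

$$\sum_jR_i(\mathbf v_j)\le\sum_j\hat y_{j,i}+\varepsilon B\ \ \text{for all }i,\qquad\sum_j\langle\mathbf q_j,\hat{\mathbf y}_j\rangle\le\sum_j\phi(\mathbf v_j,\mathbf q_j)+\varepsilon B.$$

We have $nB\ge D^2G^2\Lambda/\varepsilon^2$. Lemma 3.3 and convexity therefore give, except with probability $\delta/4$,

$$\frac1B\sum_j\phi(\mathbf v_j,\mathbf q_j)\le\min_{\mathbf w}\phi(\mathbf w,\bar{\mathbf q})+15\varepsilon.$$

Lemma B.1(2) gives $\hat v\le\frac1B\sum_j\langle\mathbf q_j,\mathbf y_j\rangle+\varepsilon$. Combining these bounds with Lemma 3.1 and convexity,

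$$F(\bar{\mathbf w})-\varepsilon\le\hat v\le\min_{\mathbf w}\phi(\mathbf w,\bar{\mathbf q})+36\varepsilon.\tag{8}$$

The duality gap is thus at most $37\varepsilon$.

**Combining phases.** Since $\sum_p\delta/(2p^2)\le\delta$, both (8) and Lemma 3.2(b) hold in all phases with probability at least $1-\delta$. Work on this event.

Fix $t$, and let $p$ be the first phase not finished after round $t$. The current error is at most $74\varepsilon_p$, trivially so if $p=1$. If $p\ge2$, phase $p-1$ lasted at least $4^{p-1}$ rounds. Hence $p\le1+\log_4t$, and the first $p$ phases have $O(IL_t/\varepsilon_p^2)$ blocks in total. Note also that $J=O(L_t)$ and $In\le I+D^2G^2$.

If $\varepsilon_p<32J\Gamma_t$, then (4) follows. Otherwise Lemma 3.2(b) applies with this $t$ to each of the first $p$ phases, and

$$t\le O(IL_t/\varepsilon_p^2)\,\big(n+IJt\Gamma_t^2\big).$$

Since $t\Gamma_t^2\ge1$, this gives $\varepsilon_p^2=O(L_tD^2G^2/t+I^2L_t^2\Gamma_t^2)$, which is (4).

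Without a profile, Lemma 3.2(a) gives, for every $\rho$,

$$t\le O(IL_t/\varepsilon_p^2)\,(n+IJm/\rho)+3IJC_\rho(t)/\varepsilon_p.$$

One of the two terms is at least $t/2$. Solving for $\varepsilon_p$ proves the version with (5). ∎

### B.5 Proof of Corollary 3.5

We use the method of Lepski (1990). Let $\mathcal B$ consist of $m$ and the powers of two below $m$, and let $M=|\mathcal B|=O(\ln m)$. Divide time into $M+M^2$ segments of length $T'=\lfloor T/(M+M^2)\rfloor$, each with failure probability $\delta/(M+M^2)$. The claim is trivial if $T'=0$.

First run Audit-GDRO with each lookahead parameter in $\mathcal B$, obtaining $M$ candidates. Then, for each candidate $\mathbf w$ and each parameter, run it on the domain $\{\mathbf w\}$ with $D=0$. Record the interval $[\hat v-36\varepsilon,\hat v+\varepsilon]$ from the last finished phase, or $[0,1]$ if there is none.

Let $b'\le2b$ be the smallest element of $\mathcal B$ with $b'\ge b$. Every parameter at least $b'$ is a valid lookahead. By (8), all the corresponding intervals contain $F(\mathbf w)$.

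For each candidate, intersect its intervals in decreasing order of the parameter for as long as the intersection is nonempty. Let $\hat F(\mathbf w)$ be any point of the last nonempty intersection. Both $\hat F(\mathbf w)$ and $F(\mathbf w)$ lie in the interval for $b'$. Output the candidate minimizing $\hat F$.

Its excess risk is at most that of the candidate for $b'$, plus twice the largest length of an interval for $b'$. Appendix B.4 bounds both quantities by (4) with horizon $T'$ and lookahead $b'$. Passing from $(T,b)$ to $(T',b')$ multiplies the first term of (3) by $O(M)$ and the second by at most 2. ∎

### B.6 Proof of Theorem 4.1

Let $K=\lfloor D^2G^2\rfloor$, $\mathcal W=[0,1/G]^K$ and $\nu_w=\frac12\|\cdot\|_2^2$. Write $\mathbf x=G\mathbf w$. A sample is a pair $(j,\zeta)\in\{0,\dots,K\}\times\{0,1\}$. Its loss is $|x_j-\zeta|$ if $j\ge1$, and 0 if $j=0$. The loss is affine on $\mathcal W$, and Assumption 2.1 holds.

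For $0<\Delta\le1/4$, let $Q_0=\mathrm{Ber}(\frac12-\Delta)$, $Q_1=\mathrm{Ber}(\frac12+\Delta)$ and $\theta=\frac{1-2\Delta}{1+2\Delta}$. Then

$$\ln(1/\theta)\le8\Delta,\qquad\mathrm{KL}(Q_0\|Q_1)=2\Delta\ln(1/\theta)\le16\Delta^2,\qquad Q_0(\zeta)/Q_1(\zeta)\le1/\theta.$$

It suffices to prove the two terms of the bound separately.

**The term $DG/\sqrt T$.** Let $r_t=m$ always. Groups $2,\dots,m$ have $j=0$. Given $\boldsymbol\sigma\in\{0,1\}^K$, group 1 has $j$ uniform on $[K]$ and $\zeta\sim Q_{\sigma_j}$. The excess risk is $2\Delta Z$, where $Z=\frac1K\sum_j|x_j-\sigma_j|\in[0,1]$.

Take $\Delta=\min\{\frac14,\frac18\sqrt{K/T}\}$. If two vectors $\boldsymbol\sigma$ differ in one coordinate, the laws of the observations have divergence at most $16\Delta^2T/K\le1/4$. By Lemma B.1(5), the average of $\mathbb EZ$ over $\boldsymbol\sigma$ is at least $0.32$. Some $\boldsymbol\sigma$ therefore has $\Pr(Z\ge1/16)\ge1/4$. Since $K\ge D^2G^2/2$, the term follows.

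**The term $\Gamma_T$: distributions.** Let $s$ attain the maximum in (3), and take

$$\Delta=\min\Big\{\frac14,\frac{\Gamma_T}{16\sqrt{\ln(em)}}\Big\}.$$

All samples now have $j=1$. In instance 0, every group has labels $\zeta\sim Q_0$. In instance $i\in[s]$, group $i$ has $Q_1$ instead. The excess risk is $2\Delta x_1$ in instance 0 and $2\Delta|x_1-\frac12|$ in instance $i$.

Let $\mathbb P_i$ be the law of the learner's transcript in instance $i$. Applying Lemma B.1(5) to $\mathbb I[x_1>1/4]$ gives the following:

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\tfrac14\ \Longrightarrow\ \Pr\big(F(\hat{\mathbf w})-F^*\ge\Delta/2\big)\ge\tfrac14\ \text{ in instance }0\text{ or instance }i.\tag{9}$$

**The environments.** Given the current list, let $A$ be the set of positions of groups $1,\dots,s$. Set $S_k=1$ for $k\le0$, and define

$$\chi(k)=\big|\{\lceil k'/b\rceil:k'\in A,\ k'\le k\}\big|,\qquad\hat S_k=\max\{S_k,\theta^{\chi(k)}\}.$$

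The sequence $\hat S$ is nonincreasing, dominates $S$, and equals 1 for $k\le1$. It is therefore the tail of a law $\hat\mu$ on $[m]$. In every instance the budget will have conditional law $\hat\mu$, so the service profile is respected.

Call $k\in A$ *hidden* if $S_k\le\theta^{\chi(k)}$, and *visible* otherwise. For $k\in A$ we have $\chi(k-b)\le\chi(k)-1$. A hidden position thus satisfies

$$0<\hat S_k\le\theta\,\hat S_{k-b}.\tag{10}$$

In instance 0, draw $r\sim\hat\mu$ independently of the samples. In instance $i$, do the same if group $i$ is in a visible position. If it is in a hidden position $k$ and has label $\zeta$, proceed as follows.

1. Draw $r^0\sim\hat\mu$ from the seed. If $r^0<k-b$, set $r=r^0$.
2. Otherwise, toss a coin with success probability $\dfrac{\hat S_k\,Q_0(\zeta)}{\hat S_{k-b}\,Q_1(\zeta)}$, which is at most 1 by (10).
3. On success, draw $r$ from $\hat\mu$ conditioned on $r\ge k$. On failure, draw it from $\hat\mu$ conditioned on $k-b\le r<k$.

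Both conditioning events have positive probability by (10). For $k'\le k-b$, the event $\{r\ge k'\}$ equals $\{r^0\ge k'\}$ and uses no sample. For $k'>k-b$, it uses only the sample in position $k<k'+b$. The environment therefore has lookahead $b$.

Multiplying the probabilities above gives

$$\Pr(r=k')=\hat\mu(k')\quad(k'<k),\qquad\Pr(r=k',\zeta)=\hat\mu(k')\,Q_0(\zeta)\quad(k'\ge k).$$

The other samples are independent of $(r,\zeta)$. So when group $i$ is hidden, the round's observation has exactly the same law as in instance 0.

**The divergence.** When group $i$ is in a visible position $k$, the round contributes divergence $S_k\,\mathrm{KL}(Q_0\|Q_1)$. Since $\chi(k)\le\min\{s,\lceil k/b\rceil\}$, visibility implies

$$\frac{\ln(1/S_k)}{\min\{s,\lceil k/b\rceil\}}<\ln\frac1\theta\le\frac{\Gamma_T}2.$$

By the choice of $s$, the first term of (3) at $\rho=k$ is then at least $\Gamma_T/2$. That is,

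$$S_k\le\frac{4s}{\min\{s,k\}\,T\,\Gamma_T^2}.$$

The set $A$ consists of $s$ distinct positions, so $\sum_{k\in A}1/\min\{s,k\}\le\sum_{l=1}^s1/l\le\ln(em)$. These bounds hold for every list. The chain rule gives

$$\sum_{i=1}^s\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le T\cdot16\Delta^2\cdot\frac{4s\ln(em)}{T\Gamma_T^2}\le\frac s4.$$

Some $i$ satisfies the hypothesis of (9). ∎

### B.7 Proof of Theorem 4.2

**Upper bound.** Group the rounds in pairs $j=1,\dots,\lfloor T/2\rfloor$. The first round of pair $j$ is an FTRL training round at $\mathbf w_j$ with weights $\mathbf q_j$. In the second, submit a uniformly random list. With budget $r$ and sample $\mathbf z^{(i)}$ for group $i$, set

$$x_{j,i}=\frac mr\,\mathbb I[i\text{ is served}]\,\big(1-\ell(\mathbf w_j;\mathbf z^{(i)})\big).$$

Given all the samples and $r$, each group is served with probability $r/m$. Thus $x_{j,i}\in[0,m]$ has conditional mean $1-R_i(\mathbf w_j)$. Its conditional second moment is at most $m\,\mathbb E[1/r]\le mh$, because $1/r$ is decreasing in $r$.

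Let $\mathbf q_j$ follow exponential weights on these losses, with $\eta=\sqrt{\ln(m)/(mhT)}\le1/m$. The inequality $e^x\le1+x+x^2$ for $x\le1$ gives, for each $i$,

$$\mathbb E\exp\Big(\eta\sum_j\big(x_{j,i}-1+R_i(\mathbf w_j)\big)\Big)\le e^{\eta^2mhT}.$$

Summing over $i$ and applying Jensen's inequality,

$$\mathbb E\max_i\sum_j\big(x_{j,i}-1+R_i(\mathbf w_j)\big)\le\frac{\ln m}\eta+\eta mhT.$$

With Lemma B.1(3), the expected regret of the $q$-player on the true risks is $O(\sqrt{mhT\ln m})$. Integrating the tail bound of Lemma 3.3 gives expected regret $O(DG\sqrt T)$ for the $w$-player. By convexity, the gap of the averaged iterates is at most the sum of the regrets divided by $\lfloor T/2\rfloor$.

**Lower bound.** The construction for $DG/\sqrt T$ in Appendix B.6 is request-blind. For the other term, use its instances $0,1,\dots,m$ with $\Delta=\frac1{16}\sqrt{mh/T}\le h/16$. Let $\mu$ be the law with tail $S$.

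In instance 0, draw $r\sim\mu$ independently of the samples. In instance $i$, couple $r$ with the label $\zeta$ of group $i$ so that

$$r\sim\mu,\qquad\zeta\mid r\sim\mathrm{Ber}\Big(\frac12-\Delta+\frac{2\Delta}{hr}\Big).$$

Since $\mathbb E_\mu[1/r]=h$, the marginal law of $\zeta$ is $Q_1$. A request-blind environment realizes this coupling by drawing $r$ from its conditional law given $\zeta$.

All the Bernoulli means lie in $[7/16,5/8]$, where the divergence is at most five times the squared difference of means. The budget has the same law in every instance. Even if it is announced first, exactly $r$ groups are observed. Hence

$$\sum_{i=1}^m\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le T\,\mathbb E_\mu\Big[r\cdot\frac{20\Delta^2}{h^2r^2}\Big]=\frac{20T\Delta^2}h<\frac m4.$$

Now apply (9). ∎

### B.8 Derivation of Table 1

The constant law is immediate from (3).

**Uniform law.** Here $S_\rho=1-(\rho-1)/m$. We have $\ln(1/S_\rho)\ge(\rho-1)/m$ always, and $\ln(1/S_\rho)\le2(\rho-1)/m$ when $\rho-1\le m/2$. Also $(\rho-1)/\lceil\rho/b\rceil\asymp\min\{\rho-1,b\}$. Taking $s=m$ gives

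$$\Gamma_T\gtrsim\min_\rho\Big\{\sqrt{\frac m{\rho T}}+\frac{\min\{\rho-1,b\}}m\Big\}\gtrsim\min\Big\{T^{-1/2}+\frac bm,\ T^{-1/3},\ \sqrt{\frac mT}\Big\}.$$

For every $s$, the choices $\rho=\lceil s/2\rceil$, $\rho=\lceil sT^{-1/3}/2\rceil$ and $\rho=1$ give the three matching upper bounds.

**Two-point law.** Here $S_\rho=1-f$ for all $\rho\ge2$, so the best $\rho$ is 1 or $m$. Therefore

$$\Gamma_T\asymp\max_s\min\Big\{\sqrt{\frac sT},\ \frac1{\sqrt T}+\frac fs+\frac{fb}m\Big\}\asymp\frac1{\sqrt T}+\min\Big\{\sqrt{\frac mT},\frac{fb}m\Big\}+\max_s\min\Big\{\sqrt{\frac sT},\frac fs\Big\}.$$

The last term is at most $\min\{(f/T)^{1/3},\sqrt{m/T}\}$. If $f^2T\ge1$, this is attained up to a constant at $s=\min\{m,\lceil(f^2T)^{1/3}\rceil\}$. Otherwise $(f/T)^{1/3}\le T^{-1/2}$, and the term is absorbed. ∎
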